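# On Chandrasekhar-Type Equations with a General Kernel: Number of Solutions and Optimal Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the equation $x=f+\lambda x\int_0^1\kappa(\cdot,t)x(t)\,dt$ and its discretizations, where $f>0$, $\lambda>0$, $0\le\kappa\le1$ and $\kappa(s,t)+\kappa(t,s)=1$. For finite systems and for Lipschitz kernels, there are exactly two, one or no positive solutions, according to the sign of $\gamma^2=1-2\lambda\int f$. An explicit iteration converges in $L^1$ to the smaller solution at a linear rate independent of the kernel, the discretization and $\lambda$, even in the singular case $\gamma=0$. We also determine how often a deterministic method must apply the integral operator, in the worst case over the kernels, to reach the error $e^{-L}$. For large $L$, this number is of order $L/\ln(2+L/\ln(e/\gamma))$. The lower bound assumes $\gamma\le3/4$, and holds for the integral equation and for sufficiently fine discretizations. For $0<\gamma\le 3/4$, no number of applications independent of the discretization guarantees an error below $\gamma/10$ for the larger solution.

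**Keywords** Quadratic integral equation · Nonlinear systems · Iterative method · Computational efficiency · Lower bounds

## 1 Introduction

In this paper, we consider the quadratic integral equation

$$x(s)=f(s)+\lambda x(s)\int_0^1\kappa(s,t)x(t)\,dt,\qquad 0\le\kappa\le1,\quad \kappa(s,t)+\kappa(t,s)=1,\tag{1}$$

and the systems obtained from it by a quadrature formula with $m$ nodes and positive weights. Throughout, $\lambda>0$ and $f$ is continuous and positive. The kernel $s/(s+t)$ gives the $H$-equation of radiative transfer [2]. Ezquerro et al. [1] take (1) as their model of a quadratic problem, and compare two high-order methods on the $H$-equation by counting evaluations and products. Such a comparison leaves open what the best possible cost is.

Put $\gamma=(1-2\lambda\int f)^{1/2}$. A smallest positive solution is known to exist whenever $\gamma$ is real; see [3–5], and [6, 7] for results on local uniqueness and on iterative approximation. The problem becomes singular at $\gamma=0$, where successive substitution converges sublinearly and Newton's method loses its quadratic convergence. For the kernel $s/(s+t)$, the solutions can be counted by complex factorization [2, 8], and there are methods that avoid the singularity [9, 10]. For a general kernel, we know of no earlier count of the solutions, no linear rate for iterations without linear solves that is uniform up to $\gamma=0$, and no lower bound on the cost.

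We have two aims. The first is to count the solutions, which we do exactly for finite systems and for Lipschitz kernels (Theorem 3.1). The second, and main one, is to find the least error $e_n$ that a deterministic method can guarantee for the smallest solution after $n$ applications of the integral operator. The error is $\lambda$ times the $L^1$ distance, and the guarantee must cover all measurable kernels in (1). With $\Lambda=\ln(e/\gamma)$, we prove

$$\big(c\min\{1,\Lambda/n\}\big)^{n/2}\ \le\ e_n\ \le\ \min\big\{Cq^n,\ (C\Lambda/n)^{n/2}\big\},\tag{2}$$

where $c$, $C$ and $q<1$ are absolute constants. The upper bounds hold for every discretization (Theorems 3.2 and 3.3). The lower bound holds for $\gamma\le3/4$, for the integral equation and for fine discretizations (Theorem 4.1). The inverse Jacobian at the solution has norm at least $1/\gamma$, yet only the logarithm of this number enters (2). Under similar assumptions, the second positive solution admits no convergent bound of this kind (Theorem 4.2).

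Several tools come from other settings. The proof of Theorem 3.1 adapts the monotonicity argument for the central path of a linear complementarity problem [11], and a similar reality phenomenon occurs in [12]. Rates of the form $(C/n)^{n/2}$ are familiar for Krylov and quasi-Newton methods [13, 14], and we use the least-change analysis of [15]. Our lower bounds use adaptively chosen chains of orthogonal vectors, as in [16]. Recent lower bounds for linear systems and matrix games are in [17, 18].

## 2 Preliminary Analysis

We treat two cases together.

- In the *continuous case*, $\Omega=[0,1]$ and $d\mu=\lambda f\,dt$.
- In the *finite case*, $\Omega$ is the set of nodes $t_1,\dots,t_m$ and $\mu(\{t_j\})=\lambda\varpi_jf(t_j)$, where $\varpi_j>0$ are the weights.

The symbols $\int v$, $\langle u,v\rangle$ and $\|v\|_p$ refer to $\mu$, and functions that agree almost everywhere are identified. The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $A\asymp B$ for $cB\le A\le CB$.

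A kernel is *admissible* if it is measurable and satisfies the conditions in (1). Put

$$Kv(s)=\int\kappa(s,t)v(t)\,d\mu(t),\qquad K^*v(s)=\int\kappa(t,s)v(t)\,d\mu(t).$$

With $h=x/f$, the equation becomes

$$F(h):=h-1-h\,Kh=0,\qquad h\in L^1(\mu).\tag{3}$$

An *evaluation* is the computation of $Kv$ for one function $v$. It yields $F(v)$, and conversely $F(v)$ yields $Kv$ if $v$ has no zeros. Two evaluations yield $F'(v)z$ or $F''vz$. In the finite case, an evaluation costs $m^2$ products.

Admissibility gives

$$Kv+K^*v=\int v,\qquad \langle v,Kv\rangle=\frac12\Big(\int v\Big)^2,\qquad \|K^*v\|_\infty\le\|v\|_1 .\tag{4}$$

Hence the integral $M$ of any solution satisfies

$$M=\mu(\Omega)+M^2/2.\tag{5}$$

There is thus no real solution if $2\mu(\Omega)>1$. From now on, we assume that $\gamma=(1-2\mu(\Omega))^{1/2}$ is real. Every solution then satisfies

$$\int h=1\mp\gamma,\qquad \frac1h=1-Kh=\pm\gamma+K^*h,\qquad \int F'(h)z=\pm\gamma\int z.\tag{6}$$

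The last identity shows the singularity at $\gamma=0$.

**Lemma 2.1** *Let $h,\tilde h$ be positive solutions for admissible kernels $\kappa,\tilde\kappa$, with $\int h=\int\tilde h$. Then*

$$D(h,\tilde h):=\int\frac{(\tilde h-h)^2}{h\tilde h}=\big\langle\tilde h-h,(\tilde K-K)h\big\rangle .$$

*Proof* We have $1/h-1/\tilde h=\tilde K(\tilde h-h)+(\tilde K-K)h$. Multiply by $\tilde h-h$ and integrate. The first term on the right vanishes by (4). □

The existence statement in the next lemma is classical [3–5]. We include its proof because it also gives an error bound.

**Lemma 2.2** *Equation (3) has a smallest positive solution $h$, and $\int h=1-\gamma$. For every positive integrable $v$,*

$$\|v-h\|_1\le2\sqrt2\,\big\|v(\gamma+K^*v)-1\big\|_1^{1/2}.\tag{7}$$

*Proof* Let $b>0$ and $r\ge0$, with $2\int r\le b^2$. The sequence $z_0=0$, $z_{j+1}=(r+z_jKz_j)/b$ is increasing. By (4), its integrals follow a scalar recurrence and tend to $b-(b^2-2\int r)^{1/2}$. Its limit $H(b,r)$ is the smallest nonnegative solution of $bz=r+zKz$. This limit increases with $r$ and decreases with $b$. We take $h=H(1,1)$.

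Now let $r=v(\gamma+K^*v)$ and $b=\gamma+\int v$. By (4), $bv=r+vKv$ and $b^2-2\int r=\gamma^2$. Thus $v\ge H(b,r)$ and both functions have the same integral, so they coincide.

Put $b'=\max\{b,1\}$ and $r'=\min\{r,1\}$. Then $H(b',r')\le\min\{v,h\}$ and

$$b'^2-2\int r'=\gamma^2+2\max\Big\{\int r,\int 1\Big\}-2\int r'\le\gamma^2+2\|r-1\|_1 .$$

Consequently,

$$\|v-h\|_1\le\int v+\int h-2\int H(b',r')\le2\big(\gamma^2+2\|r-1\|_1\big)^{1/2}-2\gamma,$$

which implies (7). □

We call $h$ the *physical solution*. The following lemma is the source of all the uniform estimates below.

**Lemma 2.3** *Let $v$ be positive and integrable. Define the function $a=\gamma+K^*v$ and the measures $y=v\mu$ and $\nu=av\mu$. Then*

$$y\{a\le\tau\}\le2\tau,\qquad \tau\ge0.\tag{8}$$

*In particular, $a>0$ almost everywhere. The operator $P\xi=K^*(v\xi)/a$ satisfies, for every bounded $\xi$,*

$$\int(P\xi)^4d\nu\le64\int\xi^4d\nu,\qquad \int\xi^3P\xi\,d\nu\ge-\frac12\int\xi^4d\nu.\tag{9}$$

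*Proof* For every measurable set $A$,

$$\nu(A)\ge\iint_{A\times A}\kappa\,dy\,dy=\tfrac12y(A)^2.\tag{10}$$

For $A=\{a\le\tau\}$, we also have $\nu(A)\le\tau y(A)$. This gives (8) and $\nu\{a\le\tau\}\le2\tau^2$.

Let $\xi^*$ be the decreasing rearrangement of $|\xi|$ with respect to $y$, and let $\xi^{**}(\tau)=\int_0^1\xi^*(u\tau)\,du$. Since $0\le\kappa\le1$ and $\int\kappa(t,s)\,dy(t)\le a(s)$, we have $|P\xi|\le\xi^{**}(a)$. Therefore

$$\int(P\xi)^4d\nu\le4\int_0^\infty\xi^{**}(\tau)^4\,\tau\,d\tau\le64\int_0^\infty\xi^*(\tau)^4\,\tau\,d\tau\le64\int\xi^4d\nu .$$

The first inequality holds because $\xi^{**}$ is nonincreasing and $\nu\{a\le\tau\}\le2\tau^2$. The second is Hardy's inequality; it follows from Minkowski's inequality and $\int_0^1u^{-1/2}du=2$. The third follows by applying (10) to the level sets of $|\xi|$.

For the other estimate in (9), put $\xi_\theta=\operatorname{sign}(\xi)(|\xi|-\theta)_+$. By (4), $\int\xi_\theta P\xi_\theta\,d\nu\ge0$. The operator $P$ is positive and $P1\le1$, so $|P(\xi-\xi_\theta)|\le\theta$. Hence

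$$\int\xi_\theta P\xi\,d\nu\ge-\theta\int|\xi_\theta|\,d\nu .$$

Multiply by $6\theta$ and integrate over $\theta>0$. The result follows from $\int_0^\infty6\theta\,\xi_\theta\,d\theta=\xi^3$ and $\int_0^\infty6\theta^2|\xi_\theta|\,d\theta=\xi^4/2$. □

Let $\Lambda=\ln(e/\gamma)$, with $\Lambda=\infty$ if $\gamma=0$. For $\gamma>0$, take $v=h$ in (8). Then $a=1/h\ge\gamma$ and $y(\Omega)\le1$, so

$$\int h^2=\int_0^{1/\gamma}y\{h\ge T\}\,dT\le1+2\ln(1/\gamma)\le2\Lambda.\tag{11}$$

## 3 Main Results

We first count the solutions. We then give two methods for the physical solution, followed by two examples.

### 3.1 The Number of Solutions

**Theorem 3.1** *Let $\kappa$ be admissible.*

1. *If $\gamma=0$, then $h$ is the only positive solution of (3). If $\gamma>0$, there is at most one other positive solution $h^\sharp$, and $\int h^\sharp=1+\gamma$.*
2. *If $\gamma>0$, then $h^\sharp$ exists in the finite case, and in the continuous case if $\kappa$ is Lipschitz. For a Lipschitz kernel, (1) has exactly two, one or no real solutions in $C[0,1]$, according as $2\lambda\int_0^1f\,dt$ is less than, equal to or greater than $1$.*
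3. *In the finite case with $\gamma>0$, all complex solutions of (3) are real and simple. If no principal minor of $(\kappa(t_i,t_j))$ vanishes, there are exactly $2^m$ of them.*

*Proof* Part 1 follows from (6) and Lemma 2.1 with $\tilde\kappa=\kappa$.

For part 2, put $Sv=Kv-\frac12\int v$, so that $\langle v,Sv\rangle=0$. Fix $b=(1\pm\gamma)/2$ and consider the positive continuous solutions of

$$1/v=b-\tau Sv,\qquad 0\le\tau\le1.\tag{12}$$

Multiplying by $v$ and integrating gives $\int v=\mu(\Omega)/b=1\mp\gamma$. For $\tau=1$, such a function therefore solves (3).

Let $T$ be the set of $\tau$ for which (12) has a positive continuous solution. It contains $0$. The linearization $z\mapsto z/v^2-\tau Sz$ is a compact perturbation of an isomorphism of $C(\Omega)$. Pairing with $z$ shows that it is injective, hence invertible. By the implicit function theorem, $T$ is open in $[0,1]$.

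Let $\tau_j\to\tau$, with solutions $v_j$. The functions $1/v_j$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly to a Lipschitz function $u\ge0$. By Fatou's lemma, $\int1/u<\infty$. This excludes a zero of $u$: in the finite case every node has positive measure, and in the continuous case $1/|s-s_0|$ is not integrable. Thus $1/u$ solves (12), and $T$ is closed. Hence $1\in T$, for both values of $b$.

Finally, a real solution in $C[0,1]$ satisfies $v(1-Kv)=1$. It has no zero and cannot be negative everywhere, so it is positive. This proves part 2.

For part 3, let $v$ be a complex solution. By (5), $\int v$ is real, so $z=\operatorname{Im}v$ has integral zero. The imaginary part of $1/v=1-Kv$ gives $z/|v|^2=Kz$. Pairing with $z$ and using (4), we get $z=0$.

If $F'(v)z=0$ for a real $z$, then $\int z=0$ by (6), and $z/v^2=Kz$. Again $z=0$, so $v$ is simple.

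A nonzero complex vector with $v\,Kv=0$ would make the principal minor on its support vanish. If no such minor vanishes, the $m$ quadrics have no common zero at infinity, and Bézout's theorem gives $2^m$ solutions. □

In the finite case, $p_j=h^\sharp(t_j)\mu(\{t_j\})/(1+\gamma)$ is a probability vector, and $\sum_j\kappa(t_i,t_j)p_j<1/(1+\gamma)$ for all $i$. As $\lambda\to0$, its limit points are optimal strategies of the symmetric game with payoff $\kappa-\frac12$. This is the link with the central path mentioned in Sect. 1.

### 3.2 Two Iterative Methods

The form $h(\gamma+K^*h)=1$ has long been used to compute $H$-functions [2, 9]. We apply to it the damped iteration

$$\begin{cases}r_n=v_n(\gamma+K^*v_n),\\ v_{n+1}=v_n\big(1+\eta\,\chi(r_n)\big),\end{cases}\qquad v_0=1,\quad \chi(r)=\frac{1-r}{1+4r},\quad \eta=\frac1{100}.\tag{13}$$

By (4), a step needs one evaluation. In the finite case, it needs only $O(m)$ further operations.

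**Theorem 3.2** *There are absolute constants $C$ and $q<1$ such that $\|v_n-h\|_1\le Cq^n$ for every admissible kernel, every $\gamma\in[0,1)$ and every $n$, in both the finite and the continuous case.*

*Proof* The function $\chi$ decreases from $1$ to $-1/4$ on $[0,\infty)$ and vanishes at $1$. Hence $\Phi(r)=\int_r^1\chi(u)^3du$ is convex and nonnegative. We show that $V_n=\int\Phi(r_n)$ tends to zero geometrically.

Apply Lemma 2.3 with $v=v_n$, so that $\nu=r_n\mu$. Put $\xi=\chi(r_n)$ and $\xi_+=\chi(r_{n+1})$. Let $\|\cdot\|$ be the norm of $L^4(\nu)$, and let $X=\|\xi\|$. Both $\xi$ and $P\xi$ take values in $[-1/4,1]$, and

$$r_{n+1}=r_n(1+\eta\xi)(1+\eta P\xi)=r_n(1+\eta\zeta),\qquad \zeta=\xi+P\xi+\eta\,\xi P\xi.\tag{14}$$

In particular, $r_{n+1}\ge\frac67r_n$. By (9),

$$\|\zeta\|\le(1+64^{1/4}+\eta)X\le4X,\qquad \int\xi^3\zeta\,d\nu\ge\Big(\frac12-\frac\eta4\Big)X^4 .$$

Since $(1+4r)(1+2r)\ge10r$, we also have

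$$|\xi_+-\xi|=\frac{5\,|r_{n+1}-r_n|}{(1+4r_n)(1+4r_{n+1})}\le\frac\eta2|\zeta| .$$

Thus $\|\xi_+-\xi\|\le2\eta X$, and Hölder's inequality gives

$$\int\xi_+^3\zeta\,d\nu\ge\Big(\frac12-\frac\eta4-4\big((1+2\eta)^3-1\big)\Big)X^4\ge\frac14X^4 .$$

By convexity,

$$V_{n+1}-V_n\le\int\Phi'(r_{n+1})(r_{n+1}-r_n)=-\eta\int\xi_+^3\zeta\,d\nu\le-\frac\eta4X^4.\tag{15}$$

We next compare $X^4$ with $V_n$. For $r\ge1/7$,

$$\Phi(r)\le|1-r|\,|\chi(r)|^3=(1+4r)\chi(r)^4\le11\,r\chi(r)^4,$$

and $\Phi\le1$ on $[0,1]$. Hence $V_n\le11X^4+\mu\{r_n<1/7\}$.

At a point where $r_{j+1}<1/7$, we have $r_j<1/6$, and so $\chi(r_j)\ge1/2$. There, (14) gives

$$r_{j+1}\ge(1+\eta/2)(1-\eta/4)\,r_j\ge(1+\eta/5)\,r_j .$$

By backward induction, $r_n<1/7$ implies $r_0<\frac17(1+\eta/5)^{-n}$. Now (8), with $v=1$, gives $\mu\{r_n<1/7\}\le(1+\eta/5)^{-n}$. Together with (15),

$$V_{n+1}\le\Big(1-\frac\eta{44}\Big)V_n+\frac\eta{44}\Big(1+\frac\eta5\Big)^{-n}.$$

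Since $r_0\le\gamma+\mu(\Omega)\le1$, we have $V_0\le1/2$. It follows that $V_n\le C(1-\eta/44)^n$.

Finally, $\Phi(r)\ge c\min\{|r-1|^4,|r-1|\}$, so $\|r_n-1\|_1\le C(V_n^{1/4}+V_n)$. The theorem follows from (7). □

The damping factor and the resulting $q$ are very conservative. What matters here is that they do not depend on the problem.

The second method starts with (13) and then builds a model of the kernel. The key observation is that, in a suitable weighted norm, every admissible kernel lies within $O(\sqrt\Lambda)$ of a triangular kernel obtained by sorting an approximate solution.

**Theorem 3.3** *Let $\gamma>0$ and $n\ge1$. There is a deterministic method that uses at most $n$ evaluations and, for every admissible kernel, returns $\hat h$ with*

$$\|\hat h-h\|_1\le(C\Lambda/n)^{n/2}.$$

*In the finite case, its remaining work consists of sorting $m$ numbers and of $O(mn^5)$ arithmetic operations and square roots.*

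*Proof* By Theorem 3.2, there is $n_1$ with $\Lambda\le n_1\le C\Lambda$ such that $n_1$ evaluations give $v$ and $K^*v$ with $\|v-h\|_1\le\gamma/2$. If $n<2n_1$, we return $0$; its error is at most $1$, which suffices when $C$ is large. Otherwise, put $k=n-n_1\ge n/2$ and $w=1/(\gamma+K^*v)$.

Both $1/w$ and $1/h$ are at least $\gamma$, and they differ by at most $\gamma/2$. Using also (11), we get

$$\tfrac23\le h/w\le\tfrac32,\qquad K^*w\le\frac9{4w},\qquad \int w^2\le\tfrac92\Lambda.\tag{16}$$

*The initial model.* On $L^2(\mu)$, define $Bu=wK^*(wu)$. Define $B_0$ in the same way from the admissible kernel $\kappa^\circ(t,s)$ that equals $1$, $\frac12$ or $0$ according as $w(t)$ is greater than, equal to or less than $w(s)$. The operator $E_0=B-B_0$ is skew-symmetric. By symmetry in $s,t$ and by (16), its Hilbert–Schmidt norm satisfies

$$\|E_0\|_{HS}^2\le2\iint_{w(t)\le w(s)}\kappa(t,s)\,w(s)^2w(t)^2\,d\mu\,d\mu\le2\int w^3K^*w\le21\Lambda.\tag{17}$$

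On the set where $w(s)=w(t)$, we have used $(\kappa-\frac12)^2\le\frac14$ and $\kappa(s,t)+\kappa(t,s)=1$.

Let $\psi(u)=1/u$ on $[\frac23,\frac32]$, continued by its tangent lines outside this interval. Put

$$G(u)=Bu+\gamma w-\psi(u).$$

Then $G(h/w)=0$. Since $\langle u,Bu\rangle\ge0$ by (4), the map $G$ is strongly monotone with constant $4/9$.

*The iteration.* Let $u_0=1$, and let $G_j$ denote $G$ with $B_j$ in place of $B$. For $j=0,\dots,k-1$, do the following.

- Let $z_j$ be the normalized component of $u_j$ orthogonal to $u_0,\dots,u_{j-1}$, with $z_j=0$ if this component vanishes.
- With one evaluation, compute $g_j=(B-B_j)z_j$. Put $B_{j+1}u=B_ju+\langle z_j,u\rangle g_j-\langle g_j,u\rangle z_j$.
- Find $u_{j+1}$ with $\|G_{j+1}(u_{j+1})\|_2\le k^{-1/2}\|G_{j+1}(u_j)\|_2$.

The method returns $\hat h=wu_k$. For the analysis, we also define $z_k$, $g_k$ and $B_{k+1}$ by the same formulas.

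Let $E_j=B-B_j$, and let $Q_j$ be the orthogonal projection onto $z_j^\perp$. Then $E_{j+1}=Q_jE_jQ_j$. So $E_{j+1}$ is skew-symmetric and annihilates $u_0,\dots,u_j$, and

$$\|E_{j+1}\|_{HS}^2=\|E_j\|_{HS}^2-2\|g_j\|_2^2 .$$

By (17), $\sum_j\|g_j\|_2^2\le11\Lambda$.

Each $G_j$ is therefore strongly monotone with constant $4/9$. By (16) and (17), it is Lipschitz with a constant $\beta=C\Lambda$. The map $u\mapsto u-\frac49\beta^{-2}G_j(u)$ is then a contraction with factor at most $1-c\Lambda^{-2}$, and each application reduces $\|G_j(u)\|_2$ by this factor. The third step above thus needs $O(\Lambda^2\ln(2k))$ applications and no evaluation.

In the finite case, $B_0$ is applied by cumulative sums after sorting $w$, so an application costs $O(mk)$ operations. Since $\Lambda\le n$, the total is $O(mn^5)$.

*The error.* Put $\rho_j=\|G(u_j)\|_2$, and let $1\le j\le k$. Since $G_j(u_{j-1})=G(u_{j-1})$, strong monotonicity gives $\|u_j-u_{j-1}\|_2\le\frac92\rho_{j-1}$. Moreover,

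$$G(u_j)=G_j(u_j)+E_ju_j=G_j(u_j)+\langle z_j,u_j-u_{j-1}\rangle g_j .$$

Hence $\rho_j\le\big(k^{-1/2}+\frac92\|g_j\|_2\big)\rho_{j-1}$. The inequalities between the geometric, arithmetic and quadratic means give $\rho_k\le(C\Lambda/k)^{k/2}\rho_0$. Also, $\rho_0=\|G(1)-G(h/w)\|_2\le C\Lambda$. Therefore

$$\|\hat h-h\|_1\le\tfrac94\|w\|_2\,\rho_k\le C\Lambda^{3/2}(C\Lambda/n)^{n/2}(n/\Lambda)^{n_1/2}.$$

The factors $C\Lambda^{3/2}$ and $(n/\Lambda)^{n_1/2}\le\exp(n_1n/(2\Lambda))$ are both at most $C^n$. This proves the theorem. □

### 3.3 Examples

**Example 3.1** (Chandrasekhar's equation) The system in [1, Example 3.2] has $m=8$, $f=1$, $\lambda=1/4$ and $\kappa(s,t)=s/(s+t)$, so $\gamma=1/\sqrt2$. Its principal minors are nonzero multiples of Cauchy determinants. By Theorem 3.1, it has $256$ solutions, all real and simple. Exactly two are positive, and they satisfy $\sum_j\varpi_jx_j=4\mp2\sqrt2$. The solution reported in [1] has the smaller value, $1.1715\ldots$

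**Example 3.2** (A Hölder kernel) Continuity of $\kappa$ is not enough in part 2 of Theorem 3.1. Take $f=1$ and $\kappa(s,t)=\frac12+\frac14(\sqrt t-\sqrt s)$. A positive solution $v$ with $\int v=M$ satisfies $1/v=A+\frac M4\sqrt s$ for some constant $A\ge0$. Hence $M\le8\lambda/M$. For $\lambda\le1/8$, this excludes $M=1+\gamma$, so $h^\sharp$ does not exist.

## 4 On the Optimal Computational Efficiency

In this section, we compare the preceding methods with all others. A *method* knows $\mu$ and learns about the kernel only through evaluations. It chooses $v_1,\dots,v_n\in L^1(\mu)$ successively, each by an arbitrary deterministic rule from the earlier answers, and then returns $\hat h$. We define

$$e_n=\inf_{\text{methods}}\ \sup_{\kappa\text{ admissible}}\|\hat h-h\|_1 .$$

Theorems 3.2 and 3.3 give the upper bound in (2).

We call $\mu$ *$\delta$-fine* if no point has measure greater than $\delta$. In the continuous case, this holds for every $\delta>0$. Given such a $\mu$, we fix a finite partition of $\Omega$ into *cells* of measure at most $\delta$. All sets chosen below are unions of cells.

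**Lemma 4.1** *Let $J$ integrable functions and a set $A$ with $\mu(A)\ge2J\delta$ be given. There is a function $\phi$, constant on cells and orthogonal to the given functions, with $|\phi|\le1_A$ and $\|\phi\|_2^2\ge\mu(A)/2$.*

*Proof* All the conditions except the last define a nonempty polytope. At a vertex, $|\phi|=1$ on all but at most $J$ cells of $A$. □

Both lower bounds use kernels of the form

$$\kappa_k(s,t)=\kappa_0(s,t)+\sum_{j=0}^{k-1}\sigma_j\big(\phi_{j+1}(s)\phi_j(t)-\phi_j(s)\phi_{j+1}(t)\big),\qquad k\le N,\tag{18}$$

where $N\ge n+2$. The functions $\phi_0,\phi_1$ are chosen in advance. When the method submits $v_k$, we choose $\phi_{k+1}$ orthogonal to $v_1,\dots,v_k$ and answer $K_{k+1}v_k$. When it stops, we choose the remaining $\phi_j$ orthogonal to $v_1,\dots,v_n$.

Then $K_jv_k=K_{k+1}v_k$ for $j\ge k+1$. The method therefore returns the same function for all the kernels $\kappa_{n+1},\dots,\kappa_N$. It also returns this function if the sign of $\phi_N$ is changed.

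**Theorem 4.1** *There are absolute constants $c_0,c>0$ with the following property. If $n\ge1$, $0\le\gamma\le3/4$, and $\mu$ is $\delta$-fine with $\delta=c_0n^{-2}\max\{\gamma,2^{-n}\}^3$, then*

$$e_n\ge\big(c\min\{1,\Lambda/n\}\big)^{n/2}.$$

*The bound already holds for step kernels with $0<\kappa<1$.*

*Proof* Let $\ell=\min\{n,1+\lfloor\log_2(1/\gamma)\rfloor\}$, with $\ell=n$ if $\gamma=0$. Then

$$\ell\ge\tfrac12\min\{n,\Lambda\},\qquad \gamma\le2^{1-\ell},\qquad \delta\le8c_0n^{-2}8^{-\ell}.$$

We build $\ell$ layers on which the solution has different sizes, and pass the chain (18) through them.

*The layers.* For $1\le l\le\ell$, put

$$y_l=\frac{1-\gamma}{1-2^{-\ell}}\,2^{-l},\qquad a_l=\gamma+\sum_{i=1}^{\ell}\frac{4^i}{4^i+4^l}\,y_i .$$

Then $y_l/2\le a_l\le\gamma+3y_l$, so $2^{-l}/8\le a_l\le8\cdot2^{-l}$. Moreover,

$$\sum_ly_la_l=\gamma(1-\gamma)+\tfrac12(1-\gamma)^2=\mu(\Omega).$$

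We can thus partition $\Omega$ into layers $\Omega_l$ with $|\mu(\Omega_l)-y_la_l|\le2\delta$. For small $c_0$, we have $\mu(\Omega_l)\asymp4^{-l}$. Define

$$\kappa_0(s,t)=\frac{4^l}{4^l+4^i}\quad(s\in\Omega_l,\ t\in\Omega_i),\qquad w=\frac1{a_l}\ \text{ on }\Omega_l .$$

By construction, $|\gamma+K_0^*w-1/w|\le C2^\ell\delta$ and $\int w\le2$.

*The chain.* Take $N=n+2$ and $\sigma_j=\sigma=1/25$. Let $p=\lceil(n+3)/\ell\rceil\le5n/\ell$. For $0\le k\le N$, let $l(k)=1+\lfloor k/p\rfloor\le\ell$.

For even $k$, put $A_k=\Omega_{l(k)}$. For odd $k$, choose pairwise disjoint sets $A_k\subset\Omega_{l(k)}$ with $\mu(A_k)\asymp4^{-l(k)}/p$. Put $\phi_0=c_04^{-\ell}1_{\Omega_1}$.

Let $h_k$ be the physical solution for $\kappa_k$. We choose $\phi_{k+1}$ by Lemma 4.1 on $A_{k+1}$, orthogonal to $1,\phi_1,\dots,\phi_k,h_k$ and to the functions submitted so far. These are at most $2n+4$ conditions, so the lemma applies for small $c_0$. Since $\phi_{k+1}$ is supported in one layer, it is orthogonal to every function that is constant on layers.

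The kernels are admissible. Indeed, at any point $(s,t)$ at most four of the products in (18) are nonzero, because the sets $A_k$ with odd index are disjoint. All of them vanish unless $s$ and $t$ lie in equal or adjacent layers, where $\frac15\le\kappa_0\le\frac45$. Hence $0<\kappa_k<1$.

*The size of the solutions.* For $k\ge1$, we have $(K_k-K_0)w=\sigma\langle\phi_0,w\rangle\phi_1$. Hence, for all $k$,

$$|\gamma+K_k^*w-1/w|\le Cc_04^{-\ell}.$$

By (7), $\|h_k-w\|_1\le C\sqrt{c_0}\,2^{-\ell}$. By (4) and (6), $|1/h_k-1/w|$ satisfies a bound of the same form. Fixing $c_0$ small enough, we obtain

$$h_k\asymp2^l\quad\text{on }\Omega_l,\qquad 0\le k\le N.\tag{19}$$

*Propagation along the chain.* Put

$$\alpha_k=\langle\phi_k,h_k\rangle,\qquad \omega_k=2^{l(k)}\|\phi_k\|_2,\qquad D_k=D(h_k,h_{k+1}).$$

All the $\omega_k$ are at most $C$. For $k\ge1$, we have $\omega_k^2\asymp1$ if $k$ is even and $\omega_k^2\asymp1/p$ if $k$ is odd. Since $\phi_{k+1}\perp h_k$, we have $(K_{k+1}-K_k)h_k=\sigma\alpha_k\phi_{k+1}$. Lemma 2.1 then gives

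$$D_k=\sigma\alpha_k\alpha_{k+1}.\tag{20}$$

The function $\phi_{k+1}$ is orthogonal to $\phi_k$ and to the range of $K_k$. Pairing it with $1/h_k-1/h_{k+1}=K_{k+1}h_{k+1}-K_kh_k$ gives

$$\Big\langle\phi_{k+1},\frac{h_{k+1}-h_k}{h_kh_{k+1}}\Big\rangle=\sigma\|\phi_{k+1}\|_2^2\,\langle\phi_k,h_{k+1}\rangle .$$

By the Cauchy–Schwarz inequality and (19), it follows that $|\langle\phi_k,h_{k+1}\rangle|\le C\sqrt{D_k}/\omega_{k+1}$. In the same way,

$$|\langle\phi_k,h_{k+1}-h_k\rangle|\le C\omega_k\sqrt{D_k}\le C\sqrt{D_k}/\omega_{k+1}.$$

Adding these estimates gives $\alpha_k^2\omega_{k+1}^2\le CD_k$. By (19), $\alpha_0\ge c4^{-\ell}>0$. So (20) yields, inductively,

$$\alpha_{k+1}\ge c\,\omega_{k+1}^2\alpha_k>0 .$$

Therefore $\alpha_{n+2}\ge c^{\,n+3}4^{-\ell}p^{-(n+3)/2}$. Since $\ell\le n$ and $p\le5n/\ell$, this is at least $(c\ell/n)^{n/2}$ with a new constant $c$. Finally,

$$\|h_{n+2}-h_{n+1}\|_1\ge\langle\phi_{n+2},h_{n+2}-h_{n+1}\rangle=\alpha_{n+2}.$$

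The method returns the same function for $\kappa_{n+1}$ and $\kappa_{n+2}$. For one of them, its error is at least $\alpha_{n+2}/2$. □

In the finite case, bilinear interpolation (continued constantly beyond the extreme nodes) extends these kernels to continuous admissible kernels on $[0,1]^2$ with $0<\kappa<1$. The bound thus applies to the discretizations of the class considered in [1].

**Corollary 4.1** *In the continuous case with $0\le\gamma\le3/4$, let $\mathcal N(L)$ be the least $n$ with $e_n\le e^{-L}$. For $L$ larger than an absolute constant,*

$$\mathcal N(L)\asymp\frac{L}{\ln(2+L/\Lambda)}.$$

*Moreover, $\mathcal N(L)\sim2L/\ln(L/\Lambda)$ as $L/\Lambda\to\infty$.*

*Proof* By Theorem 4.1, the inequality $e_n\le e^{-L}$ requires $n\ge1$ and $n\ln(\max\{1,n/\Lambda\}/c)\ge2L$. By Theorems 3.2 and 3.3, it holds if $n\ge CL$, and also if $n\ln(n/(C\Lambda))\ge2L$.

Put $R=L/\Lambda$. If $R$ is bounded, then so is $\mathcal N(L)/\Lambda$, and we obtain $\mathcal N(L)\asymp L$. If $R\to\infty$, put $X=n/\Lambda$. The necessary condition and the last sufficient condition both read $X(\ln X+O(1))\ge2R$, whose threshold is $X\sim2R/\ln R$. □

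The second positive solution behaves quite differently, however small $\gamma>0$ may be.

**Theorem 4.2** *There is an absolute constant $c_1>0$ with the following property. Let $n\ge1$ and $0<\gamma\le3/4$, and let $\mu$ be $\delta$-fine with $\delta=c_1\gamma^2n^{-4}$. For every deterministic method with $n$ evaluations, there is an admissible step kernel with $0<\kappa<1$ for which $h^\sharp$ exists and $\|\hat h-h^\sharp\|_1\ge\gamma/10$.*

*Proof* Let $N\ge4$ be the even number among $n+2$ and $n+3$. Choose a set $A$ whose measure $\theta$ lies between $\gamma^2/(800N^3)$ and $\gamma^2/(400N^3)$. Let $\kappa_0$ equal $1-\theta$ on $A\times A^c$, $\theta$ on $A^c\times A$, and $\frac12$ elsewhere.

In (18), take $\phi_0=1_A$. Choose each later $\phi_j$ by Lemma 4.1 on $A$, orthogonal to the earlier ones and to the functions submitted so far. This is possible for small $c_1$. With $\sigma=1/(5N)$, put

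$$\sigma_0=\frac\sigma{8N},\qquad \sigma_1=\dots=\sigma_{N-2}=\sigma,\qquad \sigma_{N-1}=\frac\sigma N .$$

Then $0<\kappa_N<1$. This kernel is constant on products of cells, so $h^\sharp$ exists by the finite case of Theorem 3.1.

Let $E=K_N-K_0$ and $b_j=\langle\phi_j,h^\sharp\rangle$. On $A$, equation (3) reads

$$1/h^\sharp=\beta-Eh^\sharp,\qquad \beta=-\gamma+b_0/2+\theta(1+\gamma-b_0).\tag{21}$$

Multiplying by $h^\sharp$ and integrating over $A$ gives $\theta=\beta b_0$. Thus $\beta>0$. It follows that $b_0\ge2\gamma-4\theta\ge\gamma$ and $\beta\le\theta/\gamma$.

Put $\pi_0=1$, $\pi_2=\dots=\pi_{N-2}=1/(8N)$ and $\pi_N=1/8$. For odd $j$,

$$\sigma_{j-1}\pi_{j-1}=\sigma_j\pi_{j+1}=\frac1{40N^2}.$$

Hence $z=\theta\sum_{j\text{ even}}\pi_j\phi_j/\|\phi_j\|_2^2$ satisfies $Ez=0$. Also $\int z=\theta$, and $z\ge1-\frac38>\frac12$ on $A$. Pairing (21) with $z$ and using the skew-symmetry of $E$, we get $\int_A1/h^\sharp\le2\beta\theta$.

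Now pair (21) with $\phi_j$ for odd $j$. Since $\|\phi_j\|_2^2\ge\theta/2$, we obtain $|\sigma_{j-1}b_{j-1}-\sigma_jb_{j+1}|\le4\beta$, that is,

$$\Big|\frac{b_{j-1}}{\pi_{j-1}}-\frac{b_{j+1}}{\pi_{j+1}}\Big|\le160N^2\beta .$$

Summing over the odd $j$ gives $|b_0-8b_N|\le80N^3\beta\le\gamma/5$. Hence $\langle\phi_N,h^\sharp\rangle\ge\gamma/10$.

Changing the sign of $\phi_N$ gives a kernel whose second solution $\tilde h^\sharp$ satisfies $\langle\phi_N,\tilde h^\sharp\rangle\le-\gamma/10$, by the same argument. Thus $\|h^\sharp-\tilde h^\sharp\|_1\ge\gamma/5$, while the method returns the same function for both kernels. □

**Example 4.1** (Gauss–Legendre discretization) Take $f=1$ and $\lambda=1/4$ as in [1], but let the kernel range over all admissible ones. The Gauss–Legendre weights are $O(1/m)$. For $m\ge Cn^2$, the best error that $n$ evaluations can guarantee for the physical solution is therefore $n^{-n/2}e^{O(n)}$. It is attained with $nm^2+O(mn^5)$ operations. For comparison, [1, Table 6] counts $m(m^2+14m+1)$ products for one step of the modified Super-Halley method. By Theorem 4.2, guaranteeing an error below $\gamma/10$ for the second solution takes at least $cm^{1/4}$ evaluations when $m$ is large.

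## 5 Conclusions

For finite systems and Lipschitz kernels, the positive solutions of (1) are counted by the scalar quadratic (5). For every admissible kernel, the physical solution can be computed in $L^1$ at a universal linear rate, up to and including the singular value of $\lambda$. For $\gamma\le3/4$ and fine discretizations, we have determined the optimal number of evaluations within an absolute factor, and asymptotically as $L/\Lambda\to\infty$. In particular, an error bound with order of convergence greater than one per evaluation cannot hold uniformly in $m$ and in the kernel. The second positive solution cannot be approximated at a cost independent of $m$.

The lower bounds concern deterministic methods and the worst admissible kernel. They do not restrict methods that exploit a particular kernel, such as $s/(s+t)$. The best value of $q$ in the singular case remains open.
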